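# Spectral Confinement by Design for Unbiased Toeplitz Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Toeplitz filter with symbol $T$, applied to a transfer operator, has its spectrum in the convex hull of $T(\mathbb T)$. The eigenvalues of its usual unbiased estimator can leave this set. We ask how closely an unbiased quadratic estimator can be made to respect it for all data. For bandwidth $\ell\ge2$ and $n\ge16\ell$ samples, the optimal worst-case overshoot has exact order $(\ell/n)^4$, and an explicit reweighting attains it at the usual cost. The same weights give positive semidefinite autocovariance estimates with fourth-order bias, whereas minimum-bias tapers have second-order bias. Zero overshoot is possible precisely when the hull is a polygon or the symbol comes, up to an affine map, from the upper triangle of a Hermitian circulant. For almost every symbol it is impossible, and the optimal overshoot is $e^{-\Theta(n)}$.

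## 1 Introduction

Eigenvalues estimated from a trajectory are later raised to high powers, converted into decay rates, or read as energies. An error that crosses a stability or positivity boundary therefore changes the nature of the fitted model. In practice such eigenvalues are often simply discarded (see, e.g., Wagman, 2024).

Kostic, Lounici and Pontil (2026), extending Kostic et al. (2025), estimate functions of a Markov generator by placing a banded Toeplitz matrix between two copies of the data. They scale its $j$-th diagonal by $n/(n-|j|)$, which makes the lagged moments unbiased, as in Korda et al. (2020) and Webber et al. (2021). They observe that symmetries of the symbol force the estimated eigenvalues onto the real or imaginary axis. The true spectrum obeys a stronger constraint: it lies in the convex hull of the values of the symbol. We ask whether *this constraint can also be imposed by design, without giving up unbiasedness*.

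Several partial answers are classical. Burg (1975) obtains stability at lag one by halving two end weights. Tapering the data preserves positivity at every lag, but the resulting bias at lag $\ell$ is at least of order $(\ell/n)^2$ (Egerváry and Szász, 1928). Minimum-bias tapers attain this order (Papoulis, 1973; Riedel and Sidorenko, 1995). Constraints can also be enforced by a nonlinear fit (Baddoo et al., 2023; Colbrook, 2023), with no claim of unbiasedness. To our knowledge, the best trade-off between bias and confinement has not been studied.

Our starting point is to let the weight of a pair of samples depend on both its lag $j$ and its midpoint $u$, essentially as
$$
w(u)-\frac{j^2}{8}\,w''(u). \tag{1}
$$
The correction sums to zero, so it creates no bias. It is also the term needed to complete a square up to fourth order. In brief, **bias and spectral overshoot can be reduced together to order $(\ell/n)^4$, and in general no further**. For an individual symbol one can usually do much better, depending on the geometry of the curve $T(\mathbb T)$.

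Section 2 defines confinement, and Section 3 proves the lower bound. Section 4 constructs the matching estimator. Section 5 classifies the symbols with zero overshoot, establishes the generic exponential law, and treats the standard filters. Section 6 compares the estimators on an example.

## 2 Linear operator perspective on spectral constraints

Let $(X_t)$ be a stationary Markov process, possibly deterministic, with transfer operator $A=e^{\Delta t L}$. Let $\mathcal T_\ell$ be the space of symbols $T(z)=\sum_{|j|\le\ell}a_jz^j$, with the supremum norm $\|T\|$ on the unit circle $\mathbb T$. The filtered operator is
$$
T(A)=a_0I+\sum_{j=1}^{\ell}\big(a_jA^j+a_{-j}A^{*j}\big).
$$

**The range of a symbol.** For an observable $f$ of unit norm, Herglotz's theorem gives a probability measure $\nu_f$ on $\mathbb T$ with $\langle f,T(A)f\rangle=\int T\,d\nu_f$. Hence the numerical range of $T(A)$, its spectrum and all its Ritz values lie in
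$$
K_T:=\operatorname{conv}T(\mathbb T).
$$
Circle rotations show that no smaller convex set works for all systems.

**Designs.** Index samples by $s=0,\dots,n-1$, where $n>\ell$. For $M\in\mathbb C^{n\times n}$ write
$$
M[x]=x^*Mx,\qquad e_z=(1,z,\dots,z^{n-1})^\top,\qquad \sigma_M(z)=e_{1/z}^\top Me_z=\sum_{s,t}M_{st}z^{t-s}.
$$
We use $\Re M=(M+M^*)/2$ and $\Im M=(M-M^*)/2i$.

Let $Z\in\mathbb C^{n\times m}$ hold $m$ features evaluated along the trajectory. A *design* is a pair $(M_0,M_1)$ with $M_0\succeq0$. It produces the estimates
$$
\widehat C=Z^*M_0Z,\qquad \widehat W=Z^*M_1Z
$$
of $C_0$ and $\sum_ja_jC_j$, where $C_j$ is the matrix of second moments of the features at lag $j$. The *bias* of the design is
$$
\beta=\max\{\|\sigma_{M_0}-1\|,\ \|\sigma_{M_1}-T\|\}.
$$
For one feature $f$ of unit norm, $\mathbb E\,Z^*MZ=\int\sigma_M\,d\nu_f$. Thus $\beta$ is exactly the worst bias over all systems. The design is *unbiased* if $\beta=0$. The unbiased design of Kostic, Lounici and Pontil (2026) is
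$$
M_0=I/n,\qquad (M_1)_{s,s+j}=a_j/(n-|j|). \tag{2}
$$

Bias refers here to fixed features. Subtracting the sample mean adds its own bias, but does not affect the confinement statements below, which hold for every $Z$.

**Confinement.** A design *confines to* a compact convex set $\Omega\subset\mathbb C$ if $M_1[x]\in M_0[x]\,\Omega$ for all $x\in\mathbb C^n$. With $h_\Omega(\theta)=\max_{\zeta\in\Omega}\Re(e^{-i\theta}\zeta)$, this is equivalent to
$$
h_\Omega(\theta)M_0-\Re(e^{-i\theta}M_1)\succeq0\qquad\text{for all }\theta. \tag{3}
$$
The *overshoot* is the least $\delta\ge0$ for which the design confines to the closed $\delta$-neighbourhood of $K_T$.

Toeplitz reduced rank regression returns the eigenvalues of $V^*\widehat WV$ for a matrix $V$ with $V^*(\widehat C+\gamma I)V=I$, where $\gamma\ge0$ is the ridge parameter.

**Proposition 2.1.** *If a design confines to $\Omega$, then for all data and all ranks these eigenvalues lie in $\operatorname{conv}(\Omega\cup\{0\})$, and in $\Omega$ when $\gamma=0$. Conversely, if $M_0\neq0$ and the unregularized eigenvalue lies in $\Omega$ for all complex data with $m=1$ and $\widehat C>0$, then the design confines to $\Omega$.*

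*Proof.* An eigenvalue with unit eigenvector $y$ equals $M_1[x]$ for $x=ZVy$, and $M_0[x]=1-\gamma\|Vy\|^2\in[0,1]$. For the converse, the eigenvalue for $Z=x$ is $M_1[x]/M_0[x]$, and the vectors with $M_0[x]>0$ are dense. ∎

**Example 2.2 (Real but unstable).** Take $T=(z+z^{-1})/2$, so that $K_T=[-1,1]$. On the mean-zero data $x_s=\sin\frac{2\pi(s+1)}{n+1}$, design (2) returns the eigenvalue $\frac n{n-1}\cos\frac{2\pi}{n+1}$. It is real, but exceeds $1$ for every $n\ge18$.

Let $\delta_n(T)$ be the least overshoot of an unbiased design of size $n$. Table 1 summarizes our results.

| Filter | $\delta_n(T)$ |
|---|---|
| Transfer operator $z^\ell$ | $0$ for $n\ge2\ell$ |
| Real-valued or imaginary-valued symbols | $0$ for $n\ge\ell+1$ |
| Undamped resolvent with Fejér weights | $0$ for $n\ge\ell+1$ |
| Truncated damped resolvents, $\ell$ large and fixed | $e^{-\Theta(n)}$ |
| Almost every $T\in\mathcal T_\ell$, $\ell\ge2$ fixed | $e^{-\Theta(n)}$ |
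| Worst symbol of norm one, $2\le\ell\le n/16$ | $\Theta((\ell/n)^4)$ |

*Table 1: Optimal overshoot of unbiased estimators.*

## 3 The statistical cost of confinement

We first record three elementary facts.

**Lemma 3.1.** *Let $(M_0,M_1)$ be unbiased for $T$, with overshoot $\delta<\infty$.*

1. *We have $\operatorname{tr}M_0=1$ and $|y^*M_1x|\le2(\|T\|+\delta)\sqrt{M_0[x]M_0[y]}$. In particular, $\delta_n(T)$ is attained.*
2. *For $\alpha_0,\alpha_1,\alpha_2\in\mathbb C$, we have $\delta_n(\alpha_0+\alpha_1T+\alpha_2\overline T)\le(|\alpha_1|+|\alpha_2|)\,\delta_n(T)$.*
3. *If the design has size $b\le n$, the average of its $n-b+1$ translates along the diagonal is an unbiased design of size $n$ with overshoot at most $\delta$.*

*Proof.* The trace is the constant coefficient of $\sigma_{M_0}$. Polarizing $|M_1[x]|\le(\|T\|+\delta)M_0[x]$ gives the inequality, and attainment follows by compactness. For part 2, use $(M_0,\alpha_0M_0+\alpha_1M_1+\alpha_2M_1^*)$. For part 3, translation and averaging preserve both $\sigma$ and (3). ∎

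The obstruction comes from points of $\partial K_T$ with zero curvature. It applies even to biased designs tailored to one symbol.

**Theorem 3.2 (Lower bound).** *Let $d\ge1$, $n>2d$, and*
$$
T_\star(e^{i\omega})=(1-\cos d\omega)^2+i\sin d\omega .
$$
*The bias $\beta$ and overshoot $\delta$ of every design for $T_\star$ satisfy*
$$
\beta+\delta>\frac18\Big(\frac d{80n}\Big)^4 .
$$

*Proof.* Put $\vartheta=d/n$ and $\tau=\vartheta/80$, and suppose that $\beta+\delta\le\tau^4/8$.

Since $\sin^2\le2(1-\cos)$, every point $X+iY$ of the curve satisfies $X\ge Y^4/4\ge\lambda^3Y-\frac34\lambda^4$ for all real $\lambda$. Set $B_1=\Re M_1+2\delta M_0$ and $B_2=\Im M_1$. Confinement gives
$$
\lambda^3B_2\preceq B_1+\tfrac34\lambda^4M_0\qquad(|\lambda|\le1). \tag{4}
$$
In particular, $B_1\succeq0$.

Let $u(\omega)=e^{-i(n-1)\omega/2}e_{e^{i\omega}}$ and $u_\pm=u(\pm\tau/d)$. By the definition of bias,
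$$
B_1[u_\pm]\le\tau^4/4+\beta+4\delta\le\tau^4,\qquad B_2[u_+]-B_2[u_-]\ge2\sin\tau-2\beta\ge\tau .
$$
The function $M_0^{1/2}u(\omega)$ has norm at most $\sqrt2$ and frequencies in $[-n/2,n/2]$. Bernstein's inequality therefore gives $\|M_0^{1/2}(u_+-u_-)\|\le\sqrt2/80$.

Now extrapolate from these two vectors, setting
$$
x_\pm=\tfrac12(u_++u_-)\pm40(u_+-u_-).
$$
The triangle inequality in the seminorms of $M_0$ and $B_1$ gives
$$
M_0[x_\pm]\le\tfrac92,\qquad B_1[x_\pm]\le80^2\tau^4=\vartheta^4/6400 .
$$
Expanding the quadratic form gives $B_2[x_+]-B_2[x_-]=80\,(B_2[u_+]-B_2[u_-])\ge\vartheta$.

Apply (4) to $x_+$ with $\lambda>0$ and to $x_-$ with $-\lambda$, and add:
$$
\lambda^3\vartheta\le\frac{\vartheta^4}{3200}+\frac{27}4\lambda^4 .
$$
At $\lambda=\vartheta/9$ this says $1/2916\le1/3200$, a contradiction. ∎

## 4 Fourth-order Toeplitz based estimators

Let $\ell\ge1$ and $n\ge16\ell$. Put $\varepsilon=\pi\ell/n$ and $w(u)=\sin^4(\pi u/n)$. For $|j|\le\ell$, add a small floor to (1):
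$$
v_j(u)=w(u)-\frac{j^2}8w''(u)+13\varepsilon^4\Big(1-\frac{|j|}\ell\Big),\qquad S_j=\sum_{s:\ 0\le s,\,s+j<n}v_j\Big(s+\frac{j+1}2\Big). \tag{5}
$$
Define a linear map $\Gamma$ from $\mathcal T_\ell$ to banded matrices by
$$
\Gamma(T)_{s,s+j}=\frac{a_j}{S_0}\,v_j\Big(s+\frac{j+1}2\Big).
$$
It satisfies $\Gamma(\overline T)=\Gamma(T)^*$.

**Theorem 4.1 (Fourth-order design).** *For every $T\in\mathcal T_\ell$:*

1. *The design $(\Gamma(1),\Gamma(T))$ has overshoot zero and bias at most $72(\pi\ell/n)^4\|T\|$.*
2. *With $\widetilde T=\sum_j(S_0/S_j)a_jz^j$, the design $(\Gamma(1),\Gamma(\widetilde T))$ is unbiased and has overshoot at most $(3\pi\ell/n)^4\|T\|$.*

The proof writes a nonnegative symbol as a sum of *real* squares, a device familiar from Fefferman and Phong (1978).

*Proof.* Steps 1–3 show that $q\ge0$ implies $\Gamma(q)\succeq0$. Step 4 bounds the bias.

**Step 1: reduction to small matrices.** Let $\mathcal I=\{-\ell/2,-\ell/2+1,\dots,\ell/2\}$. By the Fejér–Riesz theorem, $q=|g|^2$ for a function $g(\omega)$ with frequencies in $\mathcal I$. Splitting $g$ into real and imaginary parts, we may assume
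$$
q=p^2,\qquad p(\omega)=\sum_{k\in\mathcal I}p_ke^{ik\omega},\qquad p_{-k}=\overline{p_k}.
$$
For $k,k'\in\mathcal I$ write $j=k'-k$ and $c=(k+k')/2$. It suffices to find positive semidefinite matrices $Q_t$, $t\in\mathbb R$, indexed by $\mathcal I$, such that
$$
\tfrac12\big[Q_{u-c}(k,k')+Q_{u+c}(-k',-k)\big]=v_j(u). \tag{6}
$$

To see this, put $x(s+\frac12)=x_s$, extended by zero, and consider
$$
\sum_{t\in(\ell+1)/2+\mathbb Z}\ \sum_{k,k'}Q_t(k,k')\,\overline{p_k\,x(t+k)}\;p_{k'}\,x(t+k')\ \ge\ 0 .
$$
With $u=s+\frac{j+1}2$, the coefficient of $\overline{x_s}x_{s+j}$ is
$$
\sum_{k'-k=j}\overline{p_k}p_{k'}\,Q_{u-c}(k,k').
$$
The involution $(k,k')\mapsto(-k',-k)$ preserves $j$ and $\overline{p_k}p_{k'}$, and reverses $c$. By (6), the coefficient is $v_j(u)$ times the $j$-th Fourier coefficient of $q$. The nonnegative sum is thus $S_0\,\Gamma(q)[x]$, and $S_0>0$.

**Step 2: solving (6).** We have $w(t)=\frac38+\sum_{i=1}^2w_i\cos\xi_it$, with $\xi_i=2\pi i/n$ for the indices $i=1,2$, and $w_1=-\frac12$, $w_2=\frac18$. Define
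$$
\rho_\xi=1-\Big(1+\frac{\xi^2c^2}2\Big)\cos\xi c+\frac{\xi^2j^2}8(1-\cos\xi c),\qquad R(k,k')=1-\frac{|j|}\ell,
$$
and
$$
Q_t(k,k')=w(t)-\frac{k^2+k'^2}4w''(t)+\sum_{i=1}^2w_i\cos\big(\xi_i(t+c)\big)\rho_{\xi_i}+13\varepsilon^4R(k,k'). \tag{7}
$$
Since $(k^2+k'^2)/4=c^2/2+j^2/8$, a term $\cos\xi t$ of $w$ contributes to the left side of (6) the amount
$$
\cos\xi u\,\Big[\Big(1+\frac{\xi^2c^2}2+\frac{\xi^2j^2}8\Big)\cos\xi c+\rho_\xi\Big]=\Big(1+\frac{\xi^2j^2}8\Big)\cos\xi u .
$$
This is also its contribution to $v_j(u)$. The constant term and the floor agree as well, so (6) holds.

**Step 3: positivity of (7).** Rescale to $\kappa=2k/\ell$ and $\kappa'=2k'/\ell$, so that $R=1-|\kappa-\kappa'|/2$. Direct integration shows that $R$ is the reproducing kernel on $[-1,1]$ for the squared norm
$$
\tfrac12|f(1)+f(-1)|^2+\int_{-1}^1|f'|^2 .
$$
The monomial $\kappa^\mu$ has squared norm at most $\mu+3$. Hence $|\sum_k\kappa^\mu y_k|^2\le(\mu+3)R[y]$, and
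$$
\Big|\sum_{k,k'}\kappa^\mu\kappa'^{\,\nu}\,\overline{y_k}y_{k'}\Big|\le\Big(3+\frac{\mu+\nu}2\Big)R[y]. \tag{8}
$$

Put $g_0=\sin^2(\pi t/n)$ and $g_1=(\pi/n)^2(3-4g_0)$. Then $w=g_0^2$ and $w''=4g_0g_1$, so
$$
w-\frac{k^2+k'^2}4w''=(g_0-g_1k^2)(g_0-g_1k'^2)-g_1^2k^2k'^2 .
$$
The first term is positive semidefinite. Since $g_1^2(\ell/2)^4\le\frac9{16}\varepsilon^4$, inequality (8) bounds the second term below by $-\frac{45}{16}\varepsilon^4R$.

Next expand $\cos(\xi(t+c))\rho_\xi$ in powers of $\kappa,\kappa'$. With $\tau=\xi\ell/2$, we have $\xi c=\tau(\kappa+\kappa')/2$ and $\xi j/2=\tau(\kappa'-\kappa)/2$. The Taylor coefficients of $1-(1+y^2/2)\cos y$ are dominated in modulus by those of $\frac12y^2(\cosh y-1)$. Consequently, in each total degree, the moduli of the coefficients sum to at most the term of the same degree in
$$
\Psi(\tau)=e^\tau\tau^2(\cosh\tau-1).
$$
By (8), the quadratic form of this kernel is at most $(3\Psi+\tau\Psi'/2)R[y]$ in modulus.

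The ratio $(3\Psi+\tau\Psi'/2)/\tau^4$ is increasing and is below $3.95$ at $\tau=0.4$. Our two values of $\tau$ are $\varepsilon$ and $2\varepsilon\le\pi/8<0.4$. The sum over $i$ in (7) is therefore bounded below by
$$
-4\big(\tfrac12\varepsilon^4+\tfrac18(2\varepsilon)^4\big)R=-10\varepsilon^4R .
$$
As $10+\frac{45}{16}<13$, we obtain $Q_t\succeq0$.

**Step 4: bias.** We have $\sigma_{\Gamma(T)}=T-\mathcal ET$, where $\mathcal E$ multiplies $a_j$ by $1-S_j/S_0$. The sum of $w-\frac{j^2}8w''$ over $n$ points at unit spacing is $3n/8$. Hence $S_0\ge3n/8$ and
$$
S_0-S_j=b_j+13\varepsilon^4n\Big[1-\Big(1-\frac{|j|}\ell\Big)\Big(1-\frac{|j|}n\Big)\Big]. \tag{9}
$$
Here $b_j$ is the sum of $w-\frac{j^2}8w''$ over the $|j|$ omitted midpoints $-\frac{|j|-1}2,\dots,\frac{|j|-1}2$. Fejér means are contractions, so the second term of (9) is a multiplier of norm at most $26\varepsilon^4n$.

For the first term, let $y\in(-\ell,0)$ and $y'\in(0,\ell)$ run over half-integers. Then
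$$
\sum_{j>0}a_jb_jz^j=\sum_{y,y'}a_{y'-y}z^{y'-y}\Big[\mathsf S^4-\tfrac12\mathsf D^2(3\mathsf S^2-4\mathsf S^4)\Big],
$$
where $\mathsf S=\sin\frac{\pi(y+y')}{2n}$ and $\mathsf D=\frac{\pi(y'-y)}n$.

The $\ell\times\ell$ matrix $(a_{y'-y})$ has norm at most $\|T\|$. A product $f(y)f_1(y')$ inside the bracket thus contributes at most $\ell\|T\|$ times its weight $\sup|f|\sup|f_1|$. By the addition formula, $\mathsf S$ is a sum of such products of total weight at most $\varepsilon$. For $\mathsf D$ the total weight is at most $2\varepsilon$. So the bracket has total weight at most $7\varepsilon^4+8\varepsilon^6\le8\varepsilon^4$.

Negative $j$ are treated identically. The multiplier $(b_j)$ therefore has norm at most $16\ell\varepsilon^4\le n\varepsilon^4$, and altogether
$$
\|\mathcal E\|\le\tfrac83\cdot27\varepsilon^4=72\varepsilon^4<\tfrac19 .
$$

**Conclusion.** Positivity of $\Gamma$, applied to $q=h_{K_T}(\theta)-\Re(e^{-i\theta}T)$, gives (3). Since $\mathcal E1=0$, part 1 follows. Moreover, $\widetilde T=(I-\mathcal E)^{-1}T$ is well defined and $\|\widetilde T-T\|\le81\varepsilon^4\|T\|$. The design of part 2 is unbiased for $T$ and confines to $K_{\widetilde T}$, which proves part 2. ∎

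**Corollary 4.2 (The fourth-order law).** *There is an absolute $c>0$ such that, for $2\le\ell\le n/16$,*
$$
c\,(\ell/n)^4\ \le\ \sup_{T\in\mathcal T_\ell,\ \|T\|\le1}\delta_n(T)\ \le\ (3\pi\ell/n)^4 .
$$
*Moreover, for any scalar data the estimates*
$$
\widehat C_j=\frac1{S_0}\sum_sv_j\Big(s+\frac{j+1}2\Big)\overline{x_s}x_{s+j},\qquad|j|\le\ell,
$$
*form a positive semidefinite Toeplitz matrix of order $\ell+1$. Under stationarity, $|\mathbb E\widehat C_j-C_j|\le72(\pi\ell/n)^4|C_j|$. Any quadratic estimates that are positive semidefinite for all complex data have worst-case bias at least $c(\ell/n)^4C_0$ at some lag $|j|\le\ell$.*

*Proof.* For the first claim, combine Theorem 4.1 with Theorem 3.2 for $d=\lfloor\ell/2\rfloor$, noting that $\|T_\star\|\le5$. By Fejér–Riesz, the Toeplitz matrix is positive semidefinite exactly when $\sum_jq_j\widehat C_j\ge0$ for every nonnegative $\sum_jq_jz^j\in\mathcal T_\ell$. The second claim is therefore contained in the proof of Theorem 4.1.

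Finally, any positive semidefinite quadratic estimates yield a design for $T_\star$ with zero overshoot. The coefficients of $T_\star$ have absolute sum bounded independently of $d$, so Theorem 3.2 gives the last claim. ∎

> **Algorithm 1: Fourth-order Toeplitz reduced rank regression**
>
> **Input:** data $Z$, coefficients $(a_j)_{|j|\le\ell}$, ridge $\gamma$, rank $r$.
> 1. Compute $v_j$ and $S_j$ from (5), and form $\widetilde T$.
> 2. Form $\widehat C=Z^*\Gamma(1)Z$ and $\widehat W=Z^*\Gamma(\widetilde T)Z$.
> 3. Let $V$ hold the $r$ leading eigenvectors of the pencil $(\widehat W\widehat W^*,\widehat C+\gamma I)$, normalized by $V^*(\widehat C+\gamma I)V=I$.
>
> **Output:** the eigentriples of $V^*\widehat WV$.

Only the weights differ from the primal algorithm of Kostic, Lounici and Pontil (2026). Expanding $w$ in exponentials writes $\Gamma(\widetilde T)$ as a sum of five products of a diagonal and a Toeplitz matrix. Filtering thus still costs $O(mn\min\{\ell,\log n\})$, and every weight $v_j/S_j$ is $O(1/n)$.

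## 5 Exactly and exponentially confined estimators

We now fix the symbol and optimize the design. Points and segments count as polygons. Call $H$ a *half-circulant* symbol if, for some $N\ge2$,
$$
H(z)=\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)c_jz^j,\qquad c_{N-j}=\overline{c_j}. \tag{10}
$$

**Theorem 5.1 (Classification).** *For a trigonometric polynomial $T$, the following are equivalent.*

1. *$\delta_n(T)=0$ for all large $n$.*
2. *$\liminf_n\delta_n(T)^{1/n}=0$.*
3. *Either $K_T$ is a polygon, or $T=\alpha_0+\alpha_1H+\alpha_2\overline H$ for a half-circulant $H$ and constants $\alpha_0,\alpha_1,\alpha_2\in\mathbb C$.*

By Lemma 3.1, condition 1 holds as soon as $\delta_n(T)=0$ for a single $n$.

The link between support lines and eigenvectors used below goes back to Kippenhahn (1951); see also Helton and Spitkovsky (2012). Numerical ranges of the triangular matrices behind (10) were studied by Chien and Nakazato (1999). The main point of the theorem is that there are no other curved examples.

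*Proof.* The implication $1\Rightarrow2$ is trivial.

**$3\Rightarrow1$ for half-circulants.** By Lemma 3.1 we may take $T=H$ and $n=N$. Let $M_0=I/N$, and let $M_1$ be strictly upper triangular with entries $c_{t-s}/N$. This design is unbiased.

If $z^N=e^{2i\theta}$, the symmetry in (10) gives
$$
(M_1+e^{2i\theta}M_1^*)e_z=\frac1N\Big(\sum_{j=1}^{N-1}c_jz^j\Big)e_z .
$$
These $N$ vectors form an eigenbasis of $\Re(e^{-i\theta}M_1)$. Its largest eigenvalue relative to $M_0$ is therefore one of the Rayleigh quotients $\Re(e^{-i\theta}H(z))$. This proves (3).

**$3\Rightarrow1$ for polygons.** It suffices to find nonnegative trigonometric polynomials $\lambda_v$, indexed by the vertices, with $\sum\lambda_v=1$ and $\sum v\lambda_v=T$. Indeed, Fejér–Riesz gives $G_v\succeq0$ with $\sigma_{G_v}=\lambda_v$, and $(\sum G_v,\sum vG_v)$ is then unbiased and confines to $K_T$. For a point, segment or triangle, barycentric coordinates work, with $n=\ell+1$.

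In general we use Wachspress coordinates (Wachspress, 1975; Floater, 2015). These provide real polynomials $N_v(\zeta)$ in $\Re\zeta,\Im\zeta$ that are positive in the interior of the polygon. Their sum $D$ is positive on the closed polygon, and $\sum_vvN_v(\zeta)=\zeta D(\zeta)$. Let $\mu_v$ be the signed barycentric coordinates with respect to three fixed vertices, with $\mu_v=0$ for the other vertices. Compose all these functions with $T$.

The curve is not contained in a line, so it meets each edge at finitely many parameters. Thus $\Pi=\prod_vN_v$ has finitely many zeros on $\mathbb T$. By Hermite interpolation, choose a real trigonometric polynomial $R_0$ such that $(1/D-R_0)/\Pi$ is continuous. Approximate this quotient within $\eta$ by a real trigonometric polynomial $R_1$, and put $R=R_0+\Pi R_1$. Then $|1/D-R|\le\eta\Pi$.

The polynomials
$$
\lambda_v=RN_v+(1-RD)\mu_v
$$
satisfy both linear identities. Since $\Pi\le CN_v$, they are nonnegative for small $\eta$.

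**$2\Rightarrow3$.** Suppose that $K_T$ is not a polygon. Take optimal designs along a subsequence on which $\delta=\delta_n(T)$ satisfies $\delta^{1/n}\to0$. By Lemma 3.1 their norms are bounded. Call a quantity *negligible* if, along this subsequence, it is $O(C^{-n})$ for every $C>1$. Define the rational functions
$$
T^\#(z)=\sum_j\overline{a_j}z^{-j},\qquad G=-\frac{T'}{(T^\#)'},\qquad P=T+GT^\# .
$$
On $\mathbb T$ we have $T^\#=\overline T$ and $|G|=1$. Differentiating $P$ gives
$$
P'=G'T^\#. \tag{11}
$$

*Step 1: an eigenvector identity.* The set $\{z\in\mathbb T:T(z)\in\partial K_T\}$ is semialgebraic. It is infinite, because $K_T$ has infinitely many extreme points. Hence it contains a closed arc $J$ on which $T'\ne0$.

For $z\in J$, let $e^{i\theta}$ be an outer normal at $T(z)$. Then $\Re(e^{-i\theta}T)$ is stationary at $z$, which gives $e^{2i\theta}=G(z)$. The matrix
$$
Q=\big(\Re(e^{-i\theta}T(z))+\delta\big)M_0-\Re(e^{-i\theta}M_1)
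$$
is positive semidefinite, and $Q[e_z]=\delta$. Therefore $\|Qe_z\|=O(\sqrt\delta)$. Put
$$
E(z)=M_1+G(z)M_1^*-P(z)M_0 .
$$
On $J$ this equals $2e^{i\theta}(\delta M_0-Q)$, so $E(z)e_z$ and $e_{1/z}^\top E(z)$ are $O(\sqrt\delta)$ there.

After multiplication by $(T^\#)'$, both vectors are Laurent polynomials of degree $O(n)$. By the Bernstein–Walsh inequality (see Ransford, 1995), such a polynomial is bounded on a fixed compact subset of $\mathbb C\setminus\{0\}$ by $C^n$ times its maximum on $J$. Hence
$$
E(z)e_z\ \text{ and }\ e_{1/z}^\top E(z)\ \text{ are negligible,} \tag{12}
$$
locally uniformly where $z\ne0$ and $(T^\#)'(z)\ne0$.

*Step 2: reduction to a one-sided symbol.* Fix such a point $z$. Since $e_{1/z}^\top M_0e_z=1$, Cauchy–Schwarz gives $M_0[e_z]\ge C^{-n}$. Divide $E(z)[e_z]$ by $M_0[e_z]$, use confinement and (12), and let $n\to\infty$. This gives
$$
|P(z)|\le\|T\|\,(1+|G(z)|). \tag{13}
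$$

Let $\ell$ be the exact bandwidth. Replacing $T$ by $\overline T$ if necessary, assume $|a_\ell|\ge|a_{-\ell}|$. Set $g=-a_{-\ell}/\overline{a_\ell}$ and $U=T+gT^\#$. Then $U$ has no $z^{-\ell}$ term, and
$$
G=g-\frac{U'}{(T^\#)'},\qquad P=U-\frac{U'T^\#}{(T^\#)'} .
$$
Thus $G$ is bounded near $0$. If $U$ had a pole of order $p$ at $0$, where necessarily $p<\ell$, then $P\sim(1-p/\ell)U$ would contradict (13). So $U$ is a polynomial in $z$.

If $|g|=1$, then $g^{-1/2}U=2\Re(g^{-1/2}T)$ is real on $\mathbb T$, hence constant, and $K_T$ is a segment. Therefore $|g|<1$, and $\zeta\mapsto\zeta+g\overline\zeta$ is invertible. By Lemma 3.1 we may replace $T$ by $U-U(0)$ and apply Step 1 to the new symbol. From now on,
$$
T=\sum_{j\ge1}a_jz^j,\qquad G=\frac{\sum_j ja_jz^j}{\sum_j j\,\overline{a_j}\,z^{-j}},\qquad G(0)=0,\quad G(\infty)=\infty .
$$

*Step 3: $G$ has no critical point other than $0$ and $\infty$.* Suppose that $z_0$ is one. Since $G(1/\overline z)=1/\overline{G(z)}$, we may assume that $G(z_0)$ is finite. The local normal form of $G$ provides a biholomorphic germ $\varphi\ne\mathrm{id}$ with $\varphi(z_0)=z_0$ and $G\circ\varphi=G$.

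The function $k(z)=e_{1/\varphi(z)}^\top M_0e_z$ is holomorphic near $z_0$, and unbiasedness gives $k(z_0)=1$. By (12),
$$
\big(P(\varphi(z))-P(z)\big)k(z)=e_{1/\varphi(z)}^\top\big(E(z)-E(\varphi(z))\big)e_z
$$
is negligible on every sufficiently small circle around $z_0$. If $P\circ\varphi\not\equiv P$, then $k$ is negligible on one such circle, contrary to the maximum principle. Hence $P\circ\varphi=P$. By (11), $T^\#\circ\varphi=T^\#$, and consequently $T\circ\varphi=T$.

The graph of $\varphi$ thus lies in an irreducible algebraic curve of pairs $(z,\zeta)$ with $T(\zeta)=T(z)$ and $T^\#(\zeta)=T^\#(z)$. These equations imply, respectively,
$$
|\zeta|\le C(1+|z|),\qquad |z|^{-1}\le C(1+|\zeta|^{-1}).
$$
So the rational function $\zeta/z$ is bounded on the curve, and hence constant. Its value at $z_0$ is $1$, which gives $\varphi=\mathrm{id}$, a contradiction.

*Step 4: conclusion.* Let $N$ be the degree of $G$. By Riemann–Hurwitz, $G$ has $2N-2$ critical points counted with multiplicity, and no point has multiplicity above $N-1$. Hence $0$ and $\infty$ are totally ramified, and $G=\alpha z^N$ with $|\alpha|=1$.

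Multiplying $T$ by a unimodular constant makes $\alpha=1$. Comparing coefficients gives $a_j=0$ for $j\ge N$ and $ja_j=(N-j)\overline{a_{N-j}}$ for $0<j<N$. This is (10) with $c_j=a_j/(1-j/N)$. ∎

Outside these two families, the overshoot cannot decay faster than exponentially. It does decay exponentially when the curve has nonzero speed and curvature wherever it touches the boundary. Dots denote derivatives with respect to $\omega$, where $z=e^{i\omega}$.

**Theorem 5.2 (Exponential law).** *Suppose that $\Im(\overline{\dot T}\ddot T)\ne0$ at every $z\in\mathbb T$ with $T(z)\in\partial K_T$. Then $\delta_n(T)\le e^{-cn}$ for some $c>0$ and all large $n$. For $\ell\ge2$ and Lebesgue almost every $T\in\mathcal T_\ell$, there are $C,c>0$ such that*
$$
e^{-Cn}\le\delta_n(T)\le e^{-cn}\qquad\text{for all large }n .
$$

*Proof.* The hypothesis implies that $K_T$ has interior. After a translation, $h_{K_T}\ge r_0>0$.

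**Step 1: local models.** For each $z_0\in\mathbb T$ we construct a Hilbert space operator $B$ with numerical range in $K_T$, and a vector function $v$ holomorphic near $z_0$, such that
$$
\|v(z)\|=1,\qquad B[v(z)]=T(z)\qquad\text{for }z\in\mathbb T\text{ near }z_0. \tag{14}
$$

If $T(z_0)$ is an interior point, surround it by a triangle inside $K_T$. Let $B$ be the diagonal matrix of the vertices, and let $v$ consist of the square roots of the barycentric coordinates of $T(z)$.

Otherwise, choose affine coordinates in which the curve near $z_0$ is the graph of an analytic function $f$ with $f(0)=f'(0)=0<f''(0)$. Parametrize it by its slope $s$, which is holomorphic in $z$. If $g$ is the Legendre transform of $f$, the arc is
$$
\big(g'(s),\ sg'(s)-g(s)\big),\qquad -r\le s\le r .
$$
Take $r$ so small that $g''>0$ on this interval and $g$ is holomorphic near $|s|\le2r$. The convex hull of the arc lies in $K_T$. It is cut out by the tangent inequalities $y-\lambda x+g(\lambda)\ge0$ for $|\lambda|\le r$, together with one chord inequality $\chi(x,y)\ge0$, where $\chi$ is affine and $\chi(0,0)>0$.

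In terms of divided differences, the tangents with slopes $s$ and $t$ meet at
$$
X(s,t)=g[s,t],\qquad Y(s,t)=s\,g[s,t]-g(s).
$$
Both functions are symmetric, and Newton's formula gives
$$
Y-\lambda X+g(\lambda)=(\lambda-s)(\lambda-t)\,g[s,t,\lambda]. \tag{15}
$$

Let $V$ be $\rho$ times the backward shift on $\ell^2(\mathbb N_0)$, with $\rho<r/2$. Following Agler's hereditary calculus (see Agler and McCarthy, 2002), associate with $F=\sum F_{\mu\nu}s^\mu t^\nu$ the operator
$$
\Lambda(F)=\sum F_{\mu\nu}V^{*\mu}V^\nu .
$$
It is self-adjoint when $F$ is real and symmetric. By Cauchy's estimates, $\Lambda(F)=F(0,0)I+O(\rho)$, uniformly over functions with a common bound on the bidisc of radius $r$.

Now $g[0,0,\lambda]\ge\frac12\min g''>0$. For small $\rho$, the operator $\Lambda(\chi(X,Y))$ and all the operators $\Lambda(g[\cdot,\cdot,\lambda])$ are therefore positive. By (15),
$$
\Lambda(Y)-\lambda\Lambda(X)+g(\lambda)I=(\lambda-V)^*\,\Lambda(g[\cdot,\cdot,\lambda])\,(\lambda-V)\succeq0 .
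$$
Thus $B=\Lambda(X)+i\Lambda(Y)$ has its numerical range in the hull of the arc.

The vector $v=(1-s^2/\rho^2)^{1/2}\big((s/\rho)^\mu\big)_{\mu\ge0}$ is holomorphic for $|s|<\rho$ and satisfies $Vv=sv$. For real $s$ it has unit norm and $\Lambda(F)[v]=F(s,s)$. Undoing the affine change of coordinates gives (14).

**Step 2: gluing.** By compactness, we may choose the models so that each $v$ is holomorphic and uniformly bounded on a disc $|z-z_0|\le r_1$ of fixed radius $r_1\le1$.

Let $k=\lfloor n/2\rfloor$ and $m=\lfloor\kappa n\rfloor$, where $\kappa>0$ is small. Let $p_{z_0}$ be the Taylor polynomial of $v$ at $z_0$ of degree $m$. It is within $C2^{-m}$ of $v$ when $|z-z_0|\le r_1/2$, and has norm at most $C_1^m$ on $\mathbb T$.

Let $z_0$ run over the $(k+1)$-th roots of unity, and put $\psi_{z_0}(z)=b_k\big((z+z_0)/2\big)^k$. On $\mathbb T$,
$$
\sum_{z_0}\Big|\frac{z+z_0}2\Big|^{2k}=(k+1)\binom{2k}k4^{-k}\ge\tfrac12 .
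$$
We can therefore choose $b_k^2\le2$ so that $\sum_{z_0}|\psi_{z_0}|^2=1$. Moreover, $|\psi_{z_0}(z)|^2\le2(1-r_1^2/16)^k$ when $z\in\mathbb T$ and $|z-z_0|\ge r_1/2$.

The polynomial $\psi_{z_0}p_{z_0}$ has degree below $n$, so it equals $F_{z_0}e_z$ for a linear map $F_{z_0}$ on $\mathbb C^n$. The design
$$
N_0=\sum_{z_0}F_{z_0}^*F_{z_0},\qquad N_1=\sum_{z_0}F_{z_0}^*B_{z_0}F_{z_0}
$$
confines to $K_T$. Since $\|B_{z_0}\|\le2\|T\|$, identity (14) bounds its bias by
$$
\beta\le C2^{-m}+Cn\,C_1^{2m}(1-r_1^2/16)^k .
$$
This is exponentially small if $\kappa$ is small enough.

**Step 3: removing the bias.** Place the Fourier coefficients of $1-\sigma_{N_0}$ and $T-\sigma_{N_1}$ in the first row and column of matrices $E_0$ and $E_1$, so that these functions are $\sigma_{E_0}$ and $\sigma_{E_1}$. Then $E_0$ is Hermitian, and Parseval's identity gives $\|E_0\|,\|E_1\|\le\beta$.

With $\eta=n\beta(1+1/r_0)$, set
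$$
M_0=\frac{N_0+E_0+\eta I/n}{1+\eta},\qquad M_1=N_1+E_1 .
$$
This is an unbiased design, and
$$
(1+\eta)h_{K_T}(\theta)M_0-\Re(e^{-i\theta}M_1)\succeq\big(r_0(\eta/n-\beta)-\beta\big)I=0 .
$$
It confines to $(1+\eta)K_T$, so $\delta_n(T)\le\eta\|T\|$. This proves the first claim.

**Step 4: genericity.** Suppose that the hypothesis fails at $z$. Then also $\Im(\overline{\dot T}\dddot T)=0$ there, since otherwise the curve would cross its support line. For $\ell\ge2$ and fixed $z$, the map $T\mapsto(\dot T,\ddot T,\dddot T)$ is onto $\mathbb C^3$, so the two equations define a set of real codimension two. The union of these sets over $z\in\mathbb T$ is semialgebraic and has measure zero.

Under the hypothesis every support line is tangent to the curve, so $K_T$ is not a polygon. Affine images of half-circulants satisfy $a_{-1}\overline{a_2}=a_{-2}\overline{a_1}$, and so form another null set. For all remaining symbols, Theorem 5.1 supplies the lower bound. ∎

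We now apply these results to the filters of Kostic, Lounici and Pontil (2026).

**Transfer operators.** The symbol $z^\ell$ is half-circulant, with $N=2\ell$. For $\ell=1$, averaging the translates of the $2\times2$ design gives Burg's weights.

**Self-adjoint and skew-adjoint filters.** The hyperbolic sine and cosine, the symmetrized resolvent with real shift, and the truncated band-limited inverse all have a segment as their range. For these filters both endpoints can be enforced without bias, in addition to the axis, as soon as $n\ge\ell+1$.

**Resolvents.** If $T$ is a nonconstant polynomial in $z$, Hopf's lemma gives $T'\ne0$ wherever the curve touches $\partial K_T$. Hence $K_T$ has no vertices, and zero overshoot requires $T-a_0$ to be a multiple of a half-circulant. When $a_1a_\ell\ne0$, this forces $j|a_j|=(N-j)|a_{N-j}|$ with $N=\ell+1$.

The truncated Neumann series and the trapezoidal Laplace transform both have $|a_j|\propto\varrho^j$ for $1\le j<\ell$. For $\ell\ge6$, the conditions at $j=2,3$ would give
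$$
\log\frac1\varrho=\frac1x\log\frac{N+x}{N-x}\qquad\text{at both }x=N-4\text{ and }x=N-6 .
$$
The right side is strictly increasing on $(0,N)$. So neither filter admits zero overshoot, for any shift or sample size.

For fixed positive damping and large $\ell$, both symbols are $C^2$-close to a Möbius parametrization of a circle. Theorems 5.1 and 5.2 then give $\delta_n=e^{-\Theta(n)}$. In contrast, the undamped Fejér-weighted resolvent $\sum_{j=0}^{N-1}(1-j/N)e^{-ij\theta}z^j$ admits zero overshoot: take $c_j=e^{i(N/2-j)\theta}$ in (10).

**Implications.**

- **Only the corners need to change.** Fix $T$, and average the translates of an optimal design of size $b\le n/2$. Outside two $b\times b$ corners, $M_1$ has the Toeplitz entries $a_j/(n-b+1)$, and likewise for $M_0$. By Lemma 3.1, every entry is $O(1/n)$.
- **First-order statistics are unchanged.** For bounded features, the resulting $\widehat C$ and $\widehat W$ differ from those of (2) by $O(b^2/n)$. With $b=\lceil\log^2n\rceil$ this is $o(n^{-1/2})$. Under the hypothesis of Theorem 5.2, the overshoot is then smaller than every power of $1/n$.

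## 6 A worked comparison

The classical designs can be evaluated exactly for $T=z^\ell$. Fix $\ell\ge2$, and let $n\to\infty$ through multiples of $\ell$. The $\ell$-step shift splits into Jordan blocks of size $n/\ell$, so its numerical range is the disc of radius $\varrho_n=\cos\frac{\pi\ell}{n+\ell}$.

A real taper $g$ of unit norm gives the design with $M_0=\operatorname{diag}(g_s^2)$ and $(M_1)_{s,s+\ell}=g_sg_{s+\ell}$. It multiplies the target by $\sum_sg_sg_{s+\ell}\le\varrho_n$. For the sine taper, with $N=n+1$, this factor is
$$
\varrho_n'=\Big(1-\frac\ell N\Big)\cos\frac{\pi\ell}N+\frac1N\cot\frac\pi N\,\sin\frac{\pi\ell}N .
$$
Taylor expansion gives Table 2.

| Design | Bias | Overshoot |
|---|---|---|
| Unscaled Toeplitz | $\ell/n$ | $0$ |
| Scaled Toeplitz (2) | $0$ | $\frac{n\varrho_n}{n-\ell}-1\sim\ell/n$ |
| Any taper or average of tapers | $\ge1-\varrho_n\sim\frac{\pi^2\ell^2}{2n^2}$ | $0$ |
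| Sine taper, rescaled to be unbiased | $0$ | $\frac{\varrho_n}{\varrho_n'}-1\sim\frac{\pi^2\ell(\ell-1)(2\ell-1)}{3n^3}$ |
| Theorem 4.1, part 1 | $\le72(\pi\ell/n)^4$ | $0$ |
| Theorem 4.1, part 2 | $0$ | $\le81(\pi\ell/n)^4$ |
| Theorem 5.1, tailored to $z^\ell$ | $0$ | $0$ |

*Table 2: Designs for the transfer operator at lag $\ell$. The two fourth-order bounds hold for every symbol of bandwidth $\ell$ and norm one.*

The constants of Theorem 4.1 have not been optimized. At moderate $n/\ell$, the overshoot of the rescaled sine taper on this example is below our general bound.

## 7 Discussion

We have determined how far an unbiased quadratic estimator can inherit the spectral range of its symbol. The worst-case overshoot has order $(\ell/n)^4$, the typical overshoot is exponentially small but positive, and exactly two families allow zero overshoot. The guarantees are deterministic and need no mixing or reversibility.

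Three questions remain. The sharp constant in the fourth-order law and the exponent in Theorem 5.2 are unknown. For general symbols with degenerate boundary contact outside the two exact families, we have only placed $\delta_n$ between $e^{-Cn}$ and $Cn^{-4}$. Finally, our lower bounds concern quadratic estimators. For arbitrary unbiased functions of the data, the question resembles the vector-valued Mañé lemma of ergodic optimization, which fails in general by an example of Bochi and Delecroix (see Bochi, 2018).
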